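# HOW LARGE CAN THE SECTIONS BE IN THE QUALIFICATION-FREE SUM RULE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute, and López wrote the subdifferential of a sum of two convex functions as an intersection, over finite-dimensional subspaces, of sums of exact subdifferentials. We ask whether infinite-dimensional sections, chosen in terms of the functions, can be used instead. On every infinite-dimensional Banach space we construct two lower semicontinuous convex functions with the same infinite-dimensional linear domain for which, at the origin, no infinite-dimensional linear section of the domain can be used. We also find an exact threshold when the common domain is a Hilbert space densely and compactly embedded in an ambient Hilbert space, with singular values $s_1\ge s_2\ge\cdots$. Every lower semicontinuous convex pair admits a formula over infinite-dimensional sections approximating all finite subsets of the domain if and only if $\sum_{i\le n}s_i^2$ is not $O(\log n)$. For $H^s(\mathbb T^d)\subset L^2(\mathbb T^d)$, $s>0$, this means $s<d/2$.

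**Key words.** sum of convex functions, Fenchel subdifferential, finite-dimensional sections, singular values, metric entropy

**AMS subject classifications.** 46N10, 52A41, 46B09

## 1. Introduction

Let $X$ be a real Banach space and let $f,g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) convex functions, finite at a reference point which we take to be the origin $\theta$. For a linear subspace $L\subset X$ put
$$S(L):=\partial(f+\delta_{L\cap\operatorname{dom}g})(\theta)+\partial(g+\delta_{L\cap\operatorname{dom}f})(\theta),$$
where $\delta_A$ is the indicator function of $A$. By [8, Theorem 5], the rule
$$\partial(f+g)(\theta)=\bigcap_{L\in\mathcal L}S(L)\tag{1}$$
holds, with no closure and no qualification condition, when $\mathcal L$ is the family of finite-dimensional subspaces. We study how far these subspaces can be enlarged.

A subspace can occur in (1) only if $\partial(f+g)(\theta)\subset S(L)$. We then call it *admissible*. We call it *exact* if it has the stronger property $S(L)=\partial(f+g+\delta_L)(\theta)$. In this paper $E:=\operatorname{dom}f\cap\operatorname{dom}g$ is a linear space, and $L$ is *large* if $L\cap E$ is infinite-dimensional.

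It is easy to see that $X$ itself need not be admissible. On $L^2(0,1)$, take
$$f(y)=\int_0^1(y')^2+y(0),\qquad g(y)=\int_0^1(y')^2-y(0),$$
both with domain $H^1(0,1)$. Then $\theta\in\partial(f+g)(\theta)$ and $S(X)=\emptyset$. However, the functions vanishing on $(0,1/2)$ form a large closed exact subspace, since the discontinuous functional $y\mapsto y(0)$ vanishes there. We show that such a repair is not always possible: *every infinite-dimensional Banach space carries a pair, with $\dim E=\infty$, that has no large admissible subspace* (Corollary 10).

The phenomenon depends on the size of $E$. Let $X$ be a Hilbert space, and let $E$ be an infinite-dimensional Hilbert space densely and compactly embedded in it, with singular values $s_1\ge s_2\ge\cdots$. Set
$$\Lambda:=\limsup_{n\to\infty}\frac1{\log n}\sum_{i\le n}s_i^2.\tag{2}$$
Call $\mathcal L$ *rich* if $\bigcup_{L\in\mathcal L}(L\cap E)^k$ is dense in $E^k$ for every $k$. The family used in [8] is rich. Theorems 4 and 7 give the following.

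- If $\Lambda=\infty$, then (1) holds for every pair with a rich family of large closed exact subspaces.
- If $\Lambda<\infty$, then some pair has no rich family of large admissible subspaces.
- If $\Lambda=0$, then some pair has no large admissible subspace at all.

In the last example the restrictions of $f$ and $g$ to $E$ have norm compact subdifferentials at $\theta$. Among such pairs, $\Lambda=0$ is also necessary for the last conclusion.

Earlier work treats the whole space or a single distinguished section. The Attouch–Brezis condition [2] is sufficient for the usual sum rule, and Ernst and Théra [9] showed that an interiority condition of this kind is, in a suitable sense, necessary. The intersection in (1) is removed under relative continuity in [8, Theorem 5], and Scott [17] identifies one flat that suffices in $\mathbb R^n$. For suprema, finite-dimensional sections appear in [11]. They are removed under further hypotheses in [12] and [8, Corollaries 8 and 9], and by means of penalized approximate subdifferentials and closures in [7]. Known counterexamples include those of Vanderwerff and Zhu [18] for the fuzzy sum rule and of Wachsmuth [19] in an incomplete space. We know of no earlier example of failure on all infinite-dimensional sections, and of no earlier theorem producing such sections for arbitrary pairs with a compactly embedded domain.

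Several of our tools are borrowed. Lemma 2 is a quantitative relative of the results on shadow boundaries in [10] and on singular sets in [1], and it uses Minty's change of variables [16]. The sequence in Theorem 4 is built in the manner of Mazur's basic sequences (see [13]). The logarithm in (2) comes from the familiar smallness of polytopes with few vertices (see [6]). The counterexample uses Matérn's random thinning [14], a Bombieri-type inequality for almost orthogonal vectors [4], and a Frostman-type energy estimate (see [15]).

Section 2 reduces the problem to one about two convex sets. Section 3 contains the two theorems, and Section 4 derives the characterizations and the examples in Sobolev and Banach spaces.

## 2. Preliminaries

Throughout, $E$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and orthonormal basis $(e_i)_{i\ge1}$. We use the same symbols in $\mathbb R^k$ and $\ell^2$, and identify $u\in E$ with the functional $\langle u,\cdot\rangle$. Topological terms in $E$ refer to $\|\cdot\|$ unless another norm is named. The coordinate projection onto an index set $I$ is $\Pi_I$. We write $\Pi_n:=\Pi_{\{1,\dots,n\}}$ and $E_n:=\Pi_nE$. The letter $C$ denotes constants that may change between occurrences.

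We fix $1\ge s_1\ge s_2\ge\cdots>0$ with $s_i\to0$ and define $\Lambda$ by (2). Let $H$ be the completion of $E$ for the norm
$$|y|:=\Big(\sum_i s_i^2\langle y,e_i\rangle^2\Big)^{1/2}.$$
Up to scaling, every dense compact embedding of infinite-dimensional Hilbert spaces has this form. A *block sequence* is a sequence of finitely supported vectors $z_l$ with $|z_l|=1$, each supported to the right of its predecessor. It is orthonormal in $H$.

Let $P\subset E$ be nonempty, closed, convex, and contained in the ball of radius $\rho$. Its support function $\sigma_P$ has the approximate subdifferentials
$$\partial_\varepsilon\sigma_P(y)=\{u\in P\mid\langle u,y\rangle\ge\sigma_P(y)-\varepsilon\},$$
and these satisfy
$$\partial_\varepsilon\sigma_P(y)\subset\partial_{\varepsilon+2\rho\|y-y'\|}\sigma_P(y').\tag{3}$$

Suppose that $E$ is continuously embedded in a Banach space $X$. An *$E$-pair on $X$* is a pair of lsc convex functions $f,g:X\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}f\cap\operatorname{dom}g=E$. Their restrictions to $E$ are finite and lsc, hence continuous. Thus
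$$P:=\partial(f|_E)(\theta),\qquad Q:=\partial(g|_E)(\theta)$$
are nonempty weakly compact convex subsets of $E$, and $\sigma_P,\sigma_Q$ are the directional derivatives at $\theta$. We call the pair *compact* if $P$ and $Q$ are norm compact.

**LEMMA 1.** (i) *Any two nonempty bounded closed convex sets $P,Q\subset E$ arise from an $E$-pair with $\operatorname{dom}f=\operatorname{dom}g=E$.*

(ii) *Consider an $E$-pair, a subspace $L\subset X$, and $M:=L\cap E$. A functional $x^*\in X^*$ belongs to $\partial(f+g+\delta_L)(\theta)$ if and only if $x^*=u+v$ on $M$ for some $u\in P$ and $v\in Q$. It belongs to $S(L)$ if and only if, in addition, $u$ can be chosen $\|\cdot\|_X$-continuous on $M$.*

*Proof.* (i) Take $\sigma_P+\|\cdot\|^2$ and $\sigma_Q+\|\cdot\|^2$, extended by $+\infty$ outside $E$. Their sublevel sets are weakly compact in $E$, hence closed in $X$.

(ii) We have $x^*\in\partial(f+\delta_M)(\theta)$ exactly when $x^*\le\sigma_P$ on $M$. By the Hahn–Banach theorem, this means that $x^*$ agrees on $M$ with an element of $P$. The same holds for $g$ with $Q$, and for $f+g$ with the closed set $P+Q$. Finally, a $\|\cdot\|_X$-continuous functional on $M$ extends to an element of $X^*$. □

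We use the standard volume bounds for nets and the following facts (see [5]).

- For $N$ vectors $a$ of norm at most $\rho$ and a vector $z$ of independent random signs, $\mathbb E\max_a|\langle a,z\rangle|\le\rho\sqrt{2\log(2N)}$.
- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.
- A sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3. Main results

We first construct large exact subspaces. Fix an $E$-pair on $H$ and $\rho>0$ bounding the norms of the elements of $P\cup Q$. We regard $T\in E^k$ as an operator from $\mathbb R^k$ to $E$ and put
$$K_\varepsilon(T):=\bigcup_{\|t\|=1}\big(\partial_\varepsilon\sigma_P(Tt)\cup\partial_\varepsilon\sigma_Q(Tt)\big).$$

**LEMMA 2.** *For each $T$ in a dense subset of $E^k$ there is $C$ such that, for all $n\ge2$, the set $\Pi_nK_{n^{-16}}(T)$ is covered by at most $n^C$ balls of radius $C/n$.*

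*Proof.* Fix $T_0\in E^k$ and $\eta>0$. Let $T=T_0+G$, where the entries $G_{il}$ are independent and uniform on $[-\eta/i,\eta/i]$. Then $\|G\|\le2\eta\sqrt k$, so it suffices to prove the assertion almost surely. We treat $P$; the argument for $Q$ is the same.

Put $q:=4k$. Take $n\ge q$, a set $I\subset\{1,\dots,n\}$ with $q$ elements, and a unit vector $t\in\mathbb R^k$. The vector $Tt$ has norm at most a constant $R$. Its coordinates are independent, and the $i$th has density at most $i\sqrt k/(2\eta)$. Condition on the part $y^0$ of $Tt$ outside $I$, and consider the compact set
$$W:=\{(y,a)\in\mathbb R^I\times\mathbb R^I\mid\|y\|\le R,\ a\in\Pi_I\partial_\varepsilon\sigma_P(y^0+y)\}.$$
Any two points of $W$ satisfy $\langle a-a',y-y'\rangle\ge-2\varepsilon$. Hence $y+a=y'+a'$ implies $\|y-y'\|^2\le2\varepsilon$. The map $(y,a)\mapsto(y,y+a)$ preserves volume, and $\|y+a\|\le R+\rho$ on $W$. Fubini's theorem gives $\operatorname{vol}_{2q}W\le C\varepsilon^{q/2}$, and so
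$$\mathbb E\operatorname{vol}_q\big(\Pi_I\partial_\varepsilon\sigma_P(Tt)\big)\le Cn^q\varepsilon^{q/2}.$$

Take $\varepsilon:=(1+2\rho R)n^{-16}$, and let $t$ run over an $n^{-16}$-net of the unit sphere with at most $Cn^{4q}$ points. By (3), the sets $U_t:=\Pi_n\partial_\varepsilon\sigma_P(Tt)$ cover the part of $\Pi_nK_{n^{-16}}(T)$ coming from $P$. The sum $v_n:=\sum_{t,I}\operatorname{vol}_q(\Pi_IU_t)$ satisfies
$$\mathbb Ev_n\le Cn^{4q}\,n^q\,n^q\,n^{-8q}=Cn^{-2q}.$$
Therefore $\sum_nn^qv_n<\infty$ almost surely.

Choose $a_0\in U_t$, and then successively $a_i\in U_t$ at the greatest distance $h_i$ from $\operatorname{aff}\{a_0,\dots,a_{i-1}\}$, for $i\le q$. Since $h_1\ge\dots\ge h_q$, the resulting simplex has volume at least $h_q^q/q!$. By the Cauchy–Binet formula, this volume is at most the sum of the volumes of its coordinate projections, hence at most $v_n$. So $h_q\le C/n$. The bounded set $U_t$ thus lies within $C/n$ of a flat of dimension less than $q$, and it is covered by $Cn^q$ balls of radius $C/n$. Taking the union over $t$ finishes the proof. □

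The next two results use the hypothesis
$$\Lambda=\infty,\quad\text{or else}\quad\Lambda>0\text{ and the pair is compact.}\tag{4}$$

**LEMMA 3.** *Assume (4), and assume that $\sigma_P$ is unbounded above on the $|\cdot|$-unit sphere of the span of every block sequence. Let $T$ be as in Lemma 2, $m\in\mathbb N$, and $\eta,R>0$. Then there are $\varepsilon>0$ and a finitely supported $z$ such that*
$$\Pi_mz=\theta,\qquad|z|=1,\qquad\sigma_P(\pm z)>R,\qquad\sup_{u\in K_\varepsilon(T)}|\langle u,z\rangle|\le\eta.$$

*Proof.* Put $\rho_m:=\sup_{u\in P\cup Q}\|u-\Pi_mu\|$. After doubling the radii, we may take the centers in Lemma 2 inside the covered set. For a suitable choice of signs, $z:=\sum_{m<i\le n}\pm e_i$ then satisfies
$$\sup_{u\in K_{n^{-16}}(T)}|\langle u,z\rangle|\le C\rho_m\sqrt{\log n}+Cn^{-1/2},\qquad|z|^2=\sum_{m<i\le n}s_i^2,$$
with $C$ independent of $m$ and $n$. The ratio of this supremum to $|z|$ has lower limit at most $C\rho_m/\sqrt\Lambda$ as $n\to\infty$. Under (4), that bound is zero or tends to zero as $m\to\infty$.

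Hence there are a block sequence $(z_l)$ supported beyond $m$ and numbers $\varepsilon_l>0$ such that $|\langle u,z_l\rangle|\le2^{-l}\eta$ on $K_{\varepsilon_l}(T)$. Every $|\cdot|$-unit vector in its span $Z$ has all the required properties, except perhaps $\sigma_P(\pm z)>R$.

Choose such a vector $z'$ and $u'\in P$ with $\langle u',z'\rangle>2R$. The space $Z\cap\ker u'$ contains a block sequence supported beyond $z'$. Its span contains $z''$ with $|z''|=1$ and $\sigma_P(z'')>2R+\sigma_P(z')$. Then $z:=(z'-z'')/\sqrt2$ works. □

**THEOREM 4.** *If an $E$-pair on $H$ satisfies (4), then its large closed exact subspaces form a rich family $\mathcal L$, and (1) holds with this family.*

*Proof.* The second assertion follows from the first. Indeed, a functional in $\bigcap_{L\in\mathcal L}S(L)$ is dominated by $\sigma_{P+Q}$ on a dense subset of $E$, hence on $E$.

Fix $m\ge1$ and a nonempty open set $O_m\subset E^m$. We must find a large closed exact subspace containing the vectors of some tuple in $O_m$.

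*Step 1.* Suppose that $\sigma_P\le C|\cdot|$ on the span of some block sequence, and let $Z$ be the closure of this span in $H$. By truncation, each $u\in P$ satisfies $|\langle u,\cdot\rangle|\le C|\cdot|$ on $Z\cap E$. Let $L$ be the sum of $Z$ and the span of a tuple in $O_m$. Then $Z\cap E$ is $|\cdot|$-closed and of finite codimension in $L\cap E$. So every $u\in P$ is $|\cdot|$-continuous on $L\cap E$, and $L$ is exact by Lemma 1. From now on we may therefore use Lemma 3.

*Step 2.* We construct vectors $y_1,y_2,\dots$ in $E$, a block sequence $(z_k)_{k>m}$, and numbers $1=\gamma_{m-1}\ge\gamma_m\ge\cdots>0$. Writing $T_k:=(y_1,\dots,y_k)$, we require that $T_m\in O_m$ and that, for $k\ge m$,
$$|\langle u,y_{k+1}\rangle|\le2^{-k-1}\quad\text{for all }u\in K_{\gamma_k}(T_k),\tag{5}$$
$$\sigma_P(\pm y_{k+1})>\frac{4^{k+1}}{\gamma_{k-1}}\Big(1+\rho\sum_{l\le k}\|y_l\|\Big),\tag{6}$$
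$$\|y_{k+1}-z_{k+1}\|\le2^{-k-1}.\tag{7}$$

Given a nonempty open set $O_k\subset E^k$, pick $T\in O_k$ as in Lemma 2. Apply Lemma 3 beyond the earlier blocks, with $\eta=2^{-k-2}$ and with $R$ equal to the right-hand side of (6) evaluated at $T$. This gives $z_{k+1}$ and $\varepsilon$. Put $\gamma_k:=\min\{\gamma_{k-1},\varepsilon/2\}$. By (3), conditions (5)–(7) hold for all tuples in some open ball $O_{k+1}$ about $(T,z_{k+1})$. Take its radius below $2^{-k}$ and its closure inside $O_k\times E$. By completeness there is a sequence $(y_k)$ with $T_k\in O_k$ for all $k\ge m$.

By (7), $(y_k)_{k>m}$ is a Riesz sequence in $H$. Hence
$$L:=\Big\{\sum_kc_ky_k\ \Big|\ c\in\ell^2\Big\}$$
is large and closed. By the open mapping theorem, every $y\in L$ has a representation with $\|c\|\le C|y|$. If also $y\in E$, then (7) shows that $\sum_{k>m}c_kz_k\in E$. Its partial sums are coordinate truncations, so this series converges in $E$, and so does $\sum_kc_ky_k$.

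For $u\in E$ write $\hat u_k:=\langle u,y_k\rangle$. It follows that the span of $(y_k)$ is dense in $L\cap E$, and that $u$ is $|\cdot|$-continuous on $L\cap E$ whenever $\hat u\in\ell^2$.

*Step 3.* Let $k\ge m$. Each point of the compact convex set $T_k^*P\subset\mathbb R^k$ is a convex combination of boundary points. The preimages in $P$ of boundary points lie in $K_0(T_k)$. By (5), we can therefore replace any $u\in P$ by an element of $P$ with the same $\hat u_1,\dots,\hat u_k$ and with next coordinate at most $2^{-k-1}$ in modulus. Iterating and taking a weak cluster point, we obtain $u'\in P$ with
$$\hat u'_l=\hat u_l\quad(l\le k),\qquad|\hat u'_l|\le2^{-l}\quad(l>k).\tag{8}$$
The same holds for $Q$. In particular, the convex sets
$$\hat P:=\{\hat u\mid u\in P\}\cap\ell^2,\qquad\hat Q:=\{\hat v\mid v\in Q\}\cap\ell^2$$
are nonempty. They are closed in $\ell^2$ because $P$ and $Q$ are weakly compact.

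If $\|c\|=1$ and $\sigma_{\hat P}(c)\le B$, where $B\ge0$, then
$$|c_k|\le(B+1)4^{-k}\gamma_{k-2}\quad\text{for }k>m.\tag{9}$$
Indeed, with $A:=1+\rho\sum_{l<k}\|y_l\|$, relations (6) and (8) give $B\ge|c_k|4^kA/\gamma_{k-2}-A$.

*Step 4.* Take $x^*\in\partial(f+g+\delta_L)(\theta)$ and put $w:=(x^*(y_k))_k\in\ell^2$. By Lemma 1, $w=\hat u+\hat v$ for some $u\in P$ and $v\in Q$. By Lemma 1 and Step 2, it suffices to show that $w\in\hat P+\hat Q$. Suppose not.

Fix $v^0\in\hat Q$. For integers $n\ge\|v^0\|$, let $\hat Q_n$ be the intersection of $\hat Q$ with the closed ball of radius $n$. It is weakly compact, so $\hat P+\hat Q_n$ is closed. Separation gives a unit vector $c^n$ with
$$\sigma_{\hat P}(c^n)+\sigma_{\hat Q_n}(c^n)\le\langle c^n,w\rangle.$$
All the $c^n$ satisfy (9) with $B=\|w\|+\|v^0\|$, so a subsequence converges in norm. Its limit $c$ is a unit vector satisfying (9). The numbers $\alpha:=\sigma_{\hat P}(c)$ and $\beta:=\sigma_{\hat Q}(c)$ satisfy $\alpha+\beta\le\langle c,w\rangle$, and both are finite.

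For $k\ge m$ put
$$x_k:=\sum_{l\le k}c_ly_l,\qquad\tau_k:=\sum_{l>k}(|w_l|+2^{-l})|c_l|.$$
By (8), $\sigma_P(x_k)-\alpha$ and $\sigma_Q(x_k)-\beta$ are at most $\sum_{l>k}2^{-l}|c_l|$. Since $\langle u,x_k\rangle=\sum_{l\le k}c_lw_l-\langle v,x_k\rangle$, we get
$$\alpha-\tau_k\le\langle u,x_k\rangle\le\sigma_P(x_k)\le\alpha+\tau_k.\tag{10}$$
Also, (9) gives $\tau_{k+1}\le C4^{-k}\gamma_k$. For each large $k$ there are two cases.

Suppose that $|c_{k+1}|\ge2^{-k}\gamma_k$. Applying (10) at $k$ and $k+1$, we find
$$|c_{k+1}\hat u_{k+1}|\le\tau_k+\tau_{k+1}=(|w_{k+1}|+2^{-k-1})|c_{k+1}|+2\tau_{k+1}.$$
Hence $|\hat u_{k+1}|\le|w_{k+1}|+C2^{-k}$.

Otherwise, $\tau_k\le C2^{-k}\gamma_k\le\gamma_k/4$. As $\|(c_1,\dots,c_k)\|\ge1/2$, relation (10) shows that $u\in K_{\gamma_k}(T_k)$. Then $|\hat u_{k+1}|\le2^{-k-1}$ by (5).

Thus $\hat u\in\ell^2$ and $\hat v=w-\hat u\in\ell^2$. This contradicts $w\notin\hat P+\hat Q$. □

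We turn to the counterexamples and assume that $\Lambda<\infty$ for the rest of this section. To cover general Banach spaces, fix numbers $0<s_i'\le s_i$ and the auxiliary Hilbert norm
$$|y|_0:=\Big(\sum_is_i'^{\,2}\langle y,e_i\rangle^2\Big)^{1/2}.$$
For $X=H$ one can take $|\cdot|_0=|\cdot|$. Let $\Sigma:=\{y\in E\mid|y|_0=1\}$. A subspace $V\subset E$ is *$j$-regular* if
$$|\Pi_jy|_0\ge\tfrac12|y|_0\quad\text{and}\quad\|y\|\le j|y|_0\qquad\text{for all }y\in V.$$
In that case $\dim V\le j$ and $V$ is $(j+1)$-regular. Every finite-dimensional subspace is $j$-regular for all large $j$. Put
$$n_j:=2^{2^j},\qquad r_j:=n_j^{-1/32},\qquad I_j:=\{n_{j-1}+1,\dots,n_j\},\qquad B_j:=2^{-j}\mathbb Z\cap[0,1],$$
$$\lambda_j:=\max\Big\{\frac1j,\Big(\frac1{\log n_j}\sum_{i\in I_j}s_i^2\Big)^{1/2}\Big\}.$$
Note that $r_{j+1}=r_j^2$. The sequence $(\lambda_j)$ is bounded, and it tends to zero if $\Lambda=0$.

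The next lemma scatters labelled points so that every small cap of a regular subspace of dimension at least $140$ passes near many points with a prescribed type of label.

**LEMMA 5.** *For each sufficiently large $j$ there is a finite set $\mathcal C_j\subset E_j$, whose points $c$ carry weights $\mu_c\in B_j$ and vectors $\zeta_c$ supported in $I_j$, with the following properties.*

(i) *We have $\|\zeta_c\|\le1$. Distinct points satisfy $|c-c'|_0>2r_j$ and $|\langle\zeta_c,\zeta_{c'}\rangle|\le r_j^4$.*

(ii) *Let $V$ be $j$-regular of dimension $k\ge140$, and let $y\in V\cap\Sigma$, $\mu\in B_j$, and $z\in E$. There are at least $r_j^{-10}$ points $y'\in V\cap\Sigma$, at mutual $|\cdot|_0$-distances at least $10r_j$ and with $|y'-y|_0\le r_{j-1}/8$, for each of which some $c\in\mathcal C_j$ satisfies*
$$|\Pi_jy'-c|_0\le\frac{r_j}4,\qquad\mu_c=\mu,\qquad\langle\zeta_c,z\rangle\ge\frac{\sqrt k}{60\lambda_j}|\Pi_{I_j}z|.$$

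*Proof.* Write $r=r_j$ and $n=n_j=r^{-32}$, and measure distances in $E_j$ by $|\cdot|_0$. All estimates are for large $j$, uniformly in $140\le k\le j$.

Let $\mathcal N$ be a maximal $r/8$-separated subset of the unit ball of $E_j$. It has at most $(17/r)^j$ points, of which at most $33^j$ lie in any ball of radius $2r$. Independently, give each $c\in\mathcal N$ a uniform priority in $[0,1]$, a uniform weight $\mu_c\in B_j$, and a standard Gaussian vector $\xi_c\in\mathbb R^{I_j}$. Let $\mathcal C_j$ consist of the points whose priority exceeds that of every other point within distance $2r$. Put
$$\zeta_c:=\frac1{2\lambda_j\sqrt{\log n}}\sum_{i\in I_j}s_i\xi_{c,i}e_i.$$

We have $\mathbb E\|\zeta_c\|\le1/2$. Since $\Lambda<\infty$ and $(s_i)$ is nonincreasing, $s_i^2\le C(\log i)/i$ for $i\ge2$. So the coordinates of $\zeta_c$ have variance at most $Cj^2r^{16}$. By Gaussian concentration, each of the events
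$$\|\zeta_c\|>1,\qquad\|\xi_c\|>n,\qquad\|\zeta_{c'}\|\le1\text{ and }|\langle\zeta_c,\zeta_{c'}\rangle|>r^4\quad(c\ne c')$$
has probability at most $\exp(-r^{-7})$. With probability tending to one, none occurs, and then (i) holds.

For each $k$ fix a unit vector $t_0\in\mathbb R^k$ and a $10r$-separated set $G$ of unit vectors within $\sqrt r/8=r_{j-1}/8$ of $t_0$, with
$$\#G\ge(160\sqrt r)^{-(k-1)}\ge r^{-k/3}.$$
Such a set is obtained by lifting to the sphere a maximal $10r$-separated subset of the ball of radius $\sqrt r/16$ in $t_0^\perp$.

Consider the operators $T:\mathbb R^k\to E_j$ with $\|t\|/2\le|Tt|_0\le\|t\|$ for all $t$. Choose among them an $r/8$-net for the operator norm with at most $(17/r)^{j^2}$ elements. Choose also a $1/n$-net of the unit sphere of $\mathbb R^{I_j}$ with at most $(3n)^n$ elements.

Fix $T$ and $a$ in these two nets, and $\mu\in B_j$. For $t\in G$ pick $c(t)\in\mathcal N$ within $r/8$ of $Tt$. Define $x>0$ by $x^2=(k/6)\log(1/r)=(k/192)\log n$. The points $c(t)$ are more than $4r$ apart, so the events
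$$c(t)\in\mathcal C_j,\quad\mu_{c(t)}=\mu,\quad\text{and}\quad\langle\xi_{c(t)},a\rangle\ge x,\tag{11}$$
indexed by $t\in G$, are independent. Each has probability at least
$$33^{-j}(2^j+1)^{-1}\frac{e^{-x^2/2}}{6x}\ge r^{1+k/12}.$$
The expected number that occur is at least $r^{1-k/4}\ge r^{-34}$. So at least $r^{-10}$ of them occur, except with probability at most $\exp(-r^{-34}/8)$. The logarithm of the number of choices of $(k,T,a,\mu)$ is $O(n\log n)=o(r^{-34})$. We can therefore fix an outcome that is good for all these choices and for which none of the earlier bad events occurs.

Given the data in (ii), take an isometry $U:\mathbb R^k\to(V,|\cdot|_0)$ with $Ut_0=y$. Choose $T$ within $r/8$ of $\Pi_jU$. Choose $a$ within $1/n$ of the normalization of $(s_i\langle z,e_i\rangle)_{i\in I_j}$, or arbitrarily if this vector is zero. The points $y'=Ut$ for which (11) holds are as required, since
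$$\langle\zeta_{c(t)},z\rangle\ge\frac{x-1}{2\lambda_j\sqrt{\log n}}|\Pi_{I_j}z|\ge\frac{\sqrt k}{60\lambda_j}|\Pi_{I_j}z|.\qquad\square$$

Fix these data for all $j\ge j_0$, where $j_0\ge140$ is also so large that $\|y\|\le(j_0/2)|y|_0$ on $E_{140}$. Points of different sets $\mathcal C_j$ are regarded as distinct.

For $\omega\in\Sigma$, at most one $c\in\mathcal C_j$ satisfies $|\Pi_j\omega-c|_0\le r_j$. If there is one, put $\beta_j(\omega):=\mu_c$ and $b_j(\omega):=\mu_c\zeta_c$. Otherwise let both be zero. For a set of integers $A\subset[j_0,\infty)$, define
$$\Omega_A:=\Big\{\omega\in\Sigma\ \Big|\ \sum_{j\in A}\beta_j(\omega)^2\le1\Big\},\qquad b_A(\omega):=\sum_{j\in A}b_j(\omega).$$
Then $\|b_A\|\le1$ on $\Omega_A$.

**LEMMA 6.** *For each $J\ge j_0$ there is $\Gamma_J>0$ with the following property. If a closed infinite-dimensional subspace $M\subset E$ contains a $J$-regular subspace of dimension $140$, then there is $y\in M\cap\Omega_{[J,\infty)}$ such that:*

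(i) *for $j\ge J$ and $\omega\in\Sigma$ with $|\omega-y|_0\le r_j/2$, we have $b_j(\omega)=b_j(y)$;*

(ii) *the functional $\sum_{j\ge J}\kappa_jb_j(y)$ is not $|\cdot|$-continuous on $M$ whenever $(\kappa_j)$ is bounded and $\inf_j\kappa_j/\lambda_j>0$;*

(iii) *for all $A\subset[J,\infty)$ and $\omega\in\Omega_A$,*
$$|\langle b_A(\omega)-b_A(y),y\rangle|\le\Gamma_J|\omega-y|_0^2.$$

*Proof.* We construct a random $y$ that always satisfies (i) and (ii), and show that some outcome satisfies (iii).

*Step 1.* Choose subspaces $V_J\subset V_{J+1}\subset\cdots\subset M$ such that $V_j$ is $j$-regular and $140\le k_j:=\dim V_j\to\infty$. Since $M$ is infinite-dimensional, we can choose inductively integers $J=J_1<J_2<\cdots$ and vectors $x_i\in M$ with
$$|x_i|=1,\qquad\Pi_{n_{J_i-1}}x_i=\theta,\qquad\|x_i-\Pi_{n_{J_{i+1}-1}}x_i\|\le\tfrac12,\qquad k_{J_i}\ge16^i.$$
For $J_i\le j<J_{i+1}$, put $z_j:=x_i$ and let $\bar\mu_j$ be the least element of $B_j$ not below $2^{-i}|\Pi_{I_j}x_i|$. Then
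$$\Big(\sum_{j\ge J}\bar\mu_j^2\Big)^{1/2}\le3^{-1/2}+2^{1-J}\le1.$$

Fix $y_{J-1}\in V_J\cap\Sigma$. Given $y_{j-1}$, choose $y_j$ uniformly from a finite set supplied by Lemma 5(ii) for $(V_j,y_{j-1},\bar\mu_j,z_j)$. Regularity gives $\|y_j-y_{j-1}\|\le jr_{j-1}$. So $y_j$ converges in $E$ to some $y\in M\cap\Sigma$, and
$$|y-y_j|_0\le\sum_{l\ge j}r_l/8\le r_j/4.\tag{12}$$
Thus $\Pi_jy$ is within $r_j/2$ of the point of $\mathcal C_j$ attached to $y_j$. This proves (i). It also gives $\beta_j(y)=\bar\mu_j$, whence $y\in\Omega_{[J,\infty)}$.

To prove (ii), put $\varepsilon:=\inf_j\kappa_j/\lambda_j$. Since $\sum_{J_i\le j<J_{i+1}}|\Pi_{I_j}x_i|^2\ge3/4$, we have
$$\Big\langle\sum_{j\ge J}\kappa_jb_j(y),x_i\Big\rangle\ge\frac{\varepsilon\,4^i}{60}\cdot2^{-i}\cdot\frac34-\frac12\sup_j\kappa_j.$$
The right-hand side tends to infinity, while $|x_i|=1$.

*Step 2.* For $j\ge J$ and $c\in\mathcal C_j$, put $d_c:=\max\{r_j,|\Pi_jy-c|_0\}$. If $J\le l<j$ and $d_c<r_l$, then (12) gives $|\Pi_ly_l-\Pi_lc|_0\le5r_l/4$. Given the earlier choices, the candidates for $y_l$ have $\Pi_l$-projections at least $5r_l$ apart. So at most one of them satisfies this inequality, and $\mathbb P(d_c<r_l)\le r_l^{10}$. Consequently,
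$$\mathbb E\,d_c^{-4}\le r_J^{-4}+\sum_{l\ge J}r_{l+1}^{-4}r_l^{10}\le2r_J^{-4}.\tag{13}$$

*Step 3.* For $v\in E\setminus\{\theta\}$ and $c\in\mathcal C_j$, let $h_c(v):=|\langle\zeta_c,v\rangle|$ if this number exceeds $2r_j^2\|v\|$, and $h_c(v):=0$ otherwise. Put $\Theta:=\sum_{c\in\mathcal C_j}h_c(v)^2$. For suitable signs, $\Theta=\langle\sum_c\pm h_c(v)\zeta_c,\Pi_{I_j}v\rangle$. Moreover, $\sum_ch_c(v)\le\Theta/(2r_j^2\|v\|)$. By Lemma 5(i),
$$\Theta^2\le\|\Pi_{I_j}v\|^2\Big(\Theta+r_j^4\Big(\sum_ch_c(v)\Big)^2\Big)\le\|\Pi_{I_j}v\|^2\Theta+\frac{\Theta^2}4.$$
So $\Theta\le\frac43\|\Pi_{I_j}v\|^2$. Summing over $j\ge J$, the family $(h_c(v))_c$ has $\ell^2$-norm at most $2\|v\|$.

Let $\mathcal V$ be the nonrandom family consisting of $y_{J-1}$ and, for each $j\ge J$, a $|\cdot|_0$-orthonormal basis of $V_j$ multiplied by $r_{j-1}$. Then
$$\sum_{v\in\mathcal V}\|v\|\le\Delta:=J+\sum_{j\ge J}j^2r_{j-1}.$$
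Every outcome $y$ is a series in $\mathcal V$ with coefficients in $[-1,1]$. Hence the nonrandom numbers $h_c:=\sum_{v\in\mathcal V}h_c(v)$ satisfy
$$|\langle\zeta_c,y\rangle|\le2\Delta r_j^2+h_c\quad(c\in\mathcal C_j),\qquad\sum_ch_c^2\le4\Delta^2.\tag{14}$$
By (13), we can fix an outcome with $\sum_ch_c^2d_c^{-4}\le F^2$, where $F:=3\Delta r_J^{-2}$.

*Step 4.* Let $\omega\in\Omega_A$ and $\eta:=|\omega-y|_0$. By (i), only the indices $j\in A$ with $r_j<2\eta$ contribute to (iii). Over these indices, $\sum r_j^2\le6\eta^2$.

Let $\omega'$ be either $\omega$ or $y$. For such an index, the point $c\in\mathcal C_j$ that defines $b_j(\omega')$, if there is one, satisfies $d_c\le r_j+\eta\le3\eta$. By (14) and the Cauchy–Schwarz inequality,
$$\sum_{j\in A,\ r_j<2\eta}|\langle b_j(\omega'),y\rangle|\le12\Delta\eta^2+9F\eta^2.$$
So (iii) holds with $\Gamma_J:=24\Delta+18F$. □

**THEOREM 7.** *Let $E$ be embedded in a Banach space $X$ in such a way that*
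$$C^{-1}|y|_0\le\|y\|_X\le C|y|\quad\text{for all }y\in E.\tag{15}$$

(i) *If $\Lambda<\infty$, there are an $E$-pair on $X$ and a nonempty open set $O\subset E^{140}$ such that no large subspace containing the vectors of a tuple in $O$ is admissible.*

(ii) *If $\Lambda=0$, there is a compact $E$-pair on $X$ for which no large subspace is admissible.*

*In both cases $\operatorname{dom}f=\operatorname{dom}g=E$, and the subspaces need not be closed.*

*Proof.* *Step 1.* Let $a(\omega)\in E$ represent the $|\cdot|_0$-inner product with $\omega$, so that $\|a(\omega)\|\le|\omega|_0$. For $\kappa\in\mathbb R$ put
$$P(A,\kappa):=\overline{\operatorname{co}}\,\{a(\omega)+\kappa b_A(\omega)\mid\omega\in\Omega_A\}.$$
This set is bounded, and it is nonempty by Lemma 6 applied with $M=E$ and $J=j_0$.

Let $M,J,y$ be as in Lemma 6, with $A\subset[J,\infty)$ and $|\kappa|\Gamma_J\le1/4$. We claim that
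$$\partial\sigma_{P(A,\kappa)}(y)=\{a(y)+\kappa b_A(y)\}.\tag{16}$$
Write $\Phi:=a+\kappa b_A$. Since $\langle a(y)-a(\omega),y\rangle=\frac12|\omega-y|_0^2$, Lemma 6(iii) gives
$$\langle\Phi(y)-\Phi(\omega),y\rangle\ge\tfrac14|\omega-y|_0^2\qquad(\omega\in\Omega_A).$$
So $\Phi(y)$ maximizes $\langle\cdot,y\rangle$ on $P(A,\kappa)$. By boundedness and Lemma 6(i), $\Phi(\omega)\to\Phi(y)$ weakly as $|\omega-y|_0\to0$ in $\Omega_A$. Hence, for every $z\in E$ and $\varepsilon>0$, there is $R>0$ such that
$$|\langle u-\Phi(y),z\rangle|\le\varepsilon+R\langle\Phi(y)-u,y\rangle\quad\text{for all }u\in\Phi(\Omega_A).$$
This inequality extends to the closed convex hull. At a maximizer its last term vanishes, which proves (16).

*Step 2.* By Lemma 1(i), it is enough to specify $P$ and $Q$. Given a large $L$, let $M$ be the closure of $L\cap E$ in $E$. We claim that $L$ is not admissible if some $y\in M$ satisfies the following two conditions.

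(a) The set $\partial\sigma_P(y)+\partial\sigma_Q(y)$ contains an element $w$ that is $|\cdot|_0$-continuous on $E$.

(b) No element of $\partial\sigma_P(y)$ is $|\cdot|$-continuous on $M$.

Indeed, by (15), $w$ extends to some $x^*\in X^*$, and $x^*\in\partial(f+g)(\theta)$ by Lemma 1. Suppose that $x^*\in S(L)$. By Lemma 1 and (15), there are $u\in P$ and $v\in Q$ such that $u+v=w$ and $|\langle u,\cdot\rangle|\le C|\cdot|$ on $L\cap E$. Both relations extend to $M$. Evaluating at $y$ gives $\langle u+v,y\rangle=\sigma_P(y)+\sigma_Q(y)$. Thus $u\in\partial\sigma_P(y)$, contrary to (b).

*Step 3.* To prove (i), take $A:=[j_0,\infty)$, $\kappa:=1/(4\Gamma_{j_0})$, and
$$P:=P(A,\kappa),\qquad Q:=P(A,-\kappa).$$
By the choice of $j_0$, every tuple in a small open neighborhood $O$ of $(e_1,\dots,e_{140})$ spans a $j_0$-regular subspace of dimension $140$. If a large $L$ contains such a tuple, apply Lemma 6 to $M$ with $J=j_0$. By (16), condition (a) holds with $w=2a(y)$. Condition (b) follows from (16) and Lemma 6(ii), because $(\lambda_j)$ is bounded.

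*Step 4.* To prove (ii), use $\lambda_j\to0$ to choose consecutive nonempty finite intervals of integers $A_1,A_2,\ldots\subset[j_0,\infty)$ with $\lambda_j\le4^{-l}$ for $j\in A_l$. Put
$$P:=\sum_{l\ge1}2^{-l}P(A_l,2^{-l}),\qquad Q:=\sum_{l\ge1}2^{-l}P(A_l,-2^{-l}).$$
Each set $P(A_l,\pm2^{-l})$ lies in the sum of the compact ellipsoid $\{u\mid\langle u,\cdot\rangle\le|\cdot|_0\}$ and the unit ball of some $E_n$. It is therefore compact, is contained in the ball of radius $2$, and consists of $|\cdot|_0$-continuous functionals. In particular, $P$ and $Q$ are compact and convex.

Let $L$ be any large subspace. Lemma 6 applies to $M$ for some $J$ and gives a point $y$. Choose $l_0$ with $A_{l_0}\subset[J,\infty)$ and $2^{-l_0}\Gamma_J\le1/4$. A series in $P$ or $Q$ maximizes $\langle\cdot,y\rangle$ exactly when each term is a maximizer in its own set. Put
$$b:=\sum_{l\ge l_0}4^{-l}b_{A_l}(y).$$
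By (16), every element of $\partial\sigma_P(y)$ differs from $b$ by a $|\cdot|_0$-continuous functional. Every element of $\partial\sigma_Q(y)$ differs from $-b$ by such a functional. This gives (a). Up to a finitely supported vector, $b=\sum_{j\ge J}\kappa_jb_j(y)$ with bounded $\kappa_j\ge\lambda_j$. So Lemma 6(ii) gives (b). □

## 4. Consequences and related results

Taking $X=H$ and $|\cdot|_0=|\cdot|$ in Theorem 7 shows that neither condition on $\Lambda$ in (4) can be weakened.

**COROLLARY 8.** (i) *Every $E$-pair on $H$ satisfies (1) with some rich family of large closed subspaces if and only if $\Lambda=\infty$.*

(ii) *Some compact $E$-pair on $H$ has no large admissible subspace if and only if $\Lambda=0$.*

*Proof.* Every subspace occurring in (1) is admissible. Assertion (i) therefore follows from Theorems 4 and 7(i). Assertion (ii) follows from Theorems 4 and 7(ii). □

For Sobolev domains the threshold is the critical exponent of the embedding into the continuous functions.

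**COROLLARY 9.** *Let $X=L^2(\mathbb T^d)$ and $E=H^s(\mathbb T^d)$, where $s>0$.*

(i) *If $s<d/2$, every $E$-pair satisfies (1) with a rich family of large closed exact subspaces.*

(ii) *If $s=d/2$, this holds for every compact $E$-pair, but not for every $E$-pair.*

(iii) *If $s>d/2$, some compact $E$-pair has no large admissible subspace.*

*Proof.* The trigonometric basis gives $s_n\asymp n^{-s/d}$. In the three cases, $\Lambda$ is respectively infinite, positive and finite, and zero. Apply Theorems 4 and 7. □

Finally, in every infinite-dimensional Banach space a single pair shows that the sections in [8, Theorem 5] cannot be enlarged.

**COROLLARY 10.** *On every infinite-dimensional Banach space $X$ there are proper lsc convex functions $f$ and $g$, with the same infinite-dimensional linear domain $E$, such that for every linear subspace $L\subset X$,*
$$\partial(f+g)(\theta)\subset S(L)\iff\dim(L\cap E)<\infty.$$

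*Proof.* By Mazur's theorem, $X$ contains a normalized basic sequence $(x_i)$, and its coefficient functionals are uniformly bounded [3, 13]. Embed $E$ in $X$ by $e_i\mapsto i^{-2}x_i$, and take $s_i:=i^{-1}$ and $s_i':=i^{-3}$. Then $\Lambda=0$, and
$$\|y\|_X\le\sum_ii^{-2}|\langle y,e_i\rangle|\le2|y|,\qquad|y|_0\le2\sup_ii^{-2}|\langle y,e_i\rangle|\le C\|y\|_X.$$
Theorem 7(ii) gives a pair for which no large subspace is admissible. If $L\cap E$ is finite-dimensional, then $L$ is exact by Lemma 1. □

*Remark 1.* By translation, all the statements apply at any prescribed point $x\in E$, with the affine sections $x+L$. The sections in Theorem 4 depend on the pair and on $x$. For $0<\Lambda<\infty$ we have shown that rich families of large admissible subspaces can fail to exist. We have not decided whether, in this range, a noncompact pair can lack even a single large admissible subspace.
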